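# Retrieval before Specialization: Sharp Width–Data Thresholds for Test-Time Training in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) refits a model on the $k$ nearest neighbors of each test point. Hübotter et al. (2025a) explain its success with a model in which $s$ of $d_1$ concepts are active and are superimposed on $d_2\gtrsim s\log d_1$ features. Their guarantee assumes an informative neighborhood. However, the neighbors are themselves retrieved with the superimposed features. We determine what this retrieval returns from $N$ random examples with Gaussian features, and compute the limiting error of last-layer TTT.

For $d_2$ well below $s^2$, retrieval has a sharp transition at $d_2\log(N/k)=\frac12s^2\log^2d_1$. Below it, TTT does no better than predicting zero. Above it, a sufficiently wide head with a bias has vanishing error, while a head without one has an explicit positive error. A second transition shows that the compressed-sensing width is insufficient. Unless $N=d_1^{\Omega(s)}$, TTT needs $d_2\gg s(\log d_1/\log\log d_1)^2$, and this is sharp. We also find the exact critical width for datasets of polynomial size.

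## 1 Introduction

Fine-tuning on the nearest neighbors of a test point can improve a model even when those neighbors were already in its training set (Bottou & Vapnik, 1992; Hardt & Sun, 2024). Hübotter et al. (2025a) attribute this to *specialization*. One linear head cannot fit all superimposed concepts, but it can fit the few that matter locally. Under hypotheses on the neighborhood and on the sparsity of the fitted head, they bound the error by $O(\sigma^2s\log(d_1/s)/k)$.

The dataset size does not appear in this bound, and the width appears only through $d_2\gtrsim s\log d_1$. Yet both decide which examples are retrieved. A training point can score highly by sharing concepts with the test point, or through interference between unrelated concepts. Retrieval selects for both. We therefore ask:

> *How wide must the features be, and how large the dataset, for TTT to find the examples it needs?*

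**Setting: Retrieval in superposition.** There are $d_1=sm$ concepts in $s$ groups of size $m$. An input $x$ is uniform on $[m]^s$ and activates one concept per group:
$$\Phi(x)=\sum_{j\le s}e_{(j,x_j)},\qquad \Psi(x)=P\Phi(x),\qquad y=\langle\Phi(x),w_\star\rangle+\varepsilon .$$
The matrix $P\in\mathbb R^{d_2\times d_1}$ has i.i.d. $N(0,1/d_2)$ entries. The coordinates of $w_\star$ are i.i.d. with mean zero and variance one. The label noises are centered with variance $\sigma^2\le s$. All of these are independent.

Given $N$ training points and a fresh test point $x^\star$, we retrieve the $k$ points with the largest *score* $\langle\Psi(x_i),\Psi(x^\star)\rangle$. On them we fit, by unconstrained least squares, a linear head, an affine head, or a constant (the neighbor average). The *risk* of a prediction $\hat f$ is
$$R=\tfrac1s\,\mathbb E_{w_\star,\varepsilon}\big(\hat f-\langle\Phi(x^\star),w_\star\rangle\big)^2 .$$
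We write $R_{\rm lin},R_{\rm aff},R_{\rm avg}$ for the three methods. Predicting zero has risk $1$.

Put $d=d_2$ and $L=\log m$. Limits are in probability as $s,m\to\infty$, and throughout we assume
$$sL\ll d\le m^{o(1)},\qquad \log N\ll sL,\qquad d^{C_0}\le k\le N, \tag{A}$$
where $C_0$ is a large absolute constant. Thus $L\sim\log d_1$, and the width exceeds what compressed sensing needs. The bound on $N$ means that no training point shares a constant fraction of the test point's concepts. We call the features *narrow* if also $d\ll s^2/\log s$.

Two numbers govern the answer:
$$\rho=\frac{2d\log(N/k)}{s^2L^2},\qquad \beta=\frac{sL^2}{2d\log L}.$$

- **What? (§3)** With narrow features, retrieval returns unrelated examples until $\rho=1$. Beyond that point, additional data yields shared concepts.
- **When? (§4)** For finite $\rho$ and $\beta$, off the critical lines, TTT with narrow features beats the zero predictor exactly when $\rho>1$ and $\beta<1$. We also treat $\rho\to\infty$ and polynomial datasets.
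- **Why? (§5)** TTT learns a test concept when its frequency among the neighbors is well above $s/d$.

## 2 Related work

**TTT.** The closest work is Hübotter et al. (2025a). We use their representation model, fix a distribution for the concepts, and drop their hypotheses of local sparsity, implicit regularization and restricted eigenvalues. Their bound is conditional on those hypotheses, so our lower bounds do not contradict it.

Basu et al. (2023) analyze local risk minimization under local regularity. Wakayama (2026) studies update steps and directions for a given prompt. Li & Long (2026) treat top-$k$ retrieval in a well-specified Gaussian linear model, where selection does not bias the regression. Here that bias is the main effect. Hübotter et al. (2025b) showed that nearest neighbors can be redundant, and our second threshold identifies when superposition alone makes them so.

**Superposition and dense retrieval.** Following Elhage et al. (2022), Garg et al. (2026) show that uniform linear readout needs width $s^2\log d_1$, up to a factor $\log s$. Li et al. (2026) find sharp thresholds of order $s\log d_1$ for Boolean readout of random inputs. Bangachev et al. (2026) prove that this order suffices for optimal-margin top-$s$ retrieval among $d_1$ items with designed embeddings. Reimers & Gurevych (2021) note that false positives grow with the size of the index. These results do not determine the error of a learner trained on the retrieved examples.

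**Tools.** The grouped concepts are those of sparse superposition codes (Joseph & Barron, 2012). Treating a random sample of correlated energies as independent is an idea from the random energy model (Derrida, 1981; Ben Arous et al., 2008). We use exponential tilting as in Bahadur & Rao (1960). The role of the bias resembles the selection correction in Tweedie's formula (Efron, 2011).

## 3 *What* does retrieval return?

Under (A), the Johnson–Lindenstrauss lemma preserves every cosine in the dataset up to $o(1)$. This is the geometric hypothesis of Hübotter et al. (2025a). It does not make the neighbors relevant.

**Proposition 1.** *Let the features be narrow, and let $\rho$ converge to a finite limit, also denoted $\rho$.*

*(a) If $\rho<1$ and $k=m^{o(1)}$, then with probability tending to one no neighbor shares any concept with $x^\star$. On this event, every predictor that uses only the neighbors' labels has risk at least $1$, even if it knows $P$ and all inputs.*

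*(b) If $\rho>1$, then the neighbors' average number of shared concepts and their average score are asymptotic to*
$$\frac{\rho-1}2\cdot\frac{s^2L}d\qquad\text{and}\qquad\frac{\rho+1}2\cdot\frac{s^2L}d .$$

> **Takeaway 1.** The first $s^2L/d$ units of similarity are interference. Getting past them takes $N/k=\exp\big((\frac12+o(1))s^2L^2/d\big)$, so halving the width roughly squares the required ratio $N/k$.

## 4 *When* does TTT succeed?

Under (A) we always have $R_{\rm avg}\to1$ (Lemma 5). Any success below is therefore due to training the head.

### 4.1 Narrow features

**Theorem 2 (Phase diagram).** *Let the features be narrow, and let $\rho$ and $\beta$ converge to finite limits different from $1$.*

*(a) If $\rho>1$ and $\beta<1$, then*
$$R_{\rm aff}\to0\qquad\text{and}\qquad R_{\rm lin}\to\frac4{(1+\rho)^2}.$$

*(b) If $\rho<1$ or $\beta>1$, then $R_{\rm aff}\to1$ and $R_{\rm lin}\ge1-o(1)$.*

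Letting $\rho\to\infty$ lowers the critical width, but only by a factor of order $\log L$.

**Theorem 3 (Width barrier).** *Let the features be narrow. If $d=O(sL^2/\log^2L)$, then $R_{\rm aff}\to1$ and $R_{\rm lin}\ge1-o(1)$ for every choice of $N,k$ satisfying (A). If $d\gg sL^2/\log^2L$, then some choice satisfying (A) gives $R_{\rm aff}\to0$.*

Both critical widths lie in the narrow range when, for example, $s\ge L^3$.

> **Takeaway 2.** At width $sL^{3/2}$, concepts can be decoded and angles are preserved. Nevertheless, TTT with narrow features fails on every dataset of size $d_1^{o(s)}$.

### 4.2 Datasets of polynomial size

**Theorem 4.** *Let $s\gg L\log L$, $d\sim\gamma s^2L$ and $\log(N/k)\sim\alpha L$, where $\gamma,\alpha>0$ are fixed and $\alpha\notin\mathbb Z$. Suppose that*
$$\theta_*=\max_{t\in\mathbb Z,\ 0\le t<\alpha}\Big\{t+\sqrt{2(\alpha-t)/\gamma}\Big\}$$
*has a unique maximizer $t_*$. Then $R_{\rm lin}\to(1-t_*/\theta_*)^2$. This limit is below $1$ if and only if*
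$$\alpha>1\qquad\text{and}\qquad\gamma>2\big(\sqrt\alpha-\sqrt{\alpha-1}\big)^2 .$$

The risk is not monotone in the dataset size. While $t_*\ge1$ stays fixed, more data at the same $k$ adds only interference, and the risk rises. It drops when $t_*$ increases. As $\gamma\to0$ with $2\gamma\alpha=\rho$ fixed, the formula tends to $\min\{1,4/(1+\rho)^2\}$, matching Theorem 2.

## 5 *Why* are there two thresholds?

This section gives intuition, and the appendices contain the proofs. Write $\nu\approx s/d$.

**Interference is cheaper at first.** Sharing one more concept with $x^\star$ raises a point's score by about $1$ and costs about $L$ in log-probability. Interference of size $z$ costs $z^2/(2s\nu)$, so its marginal cost reaches $L$ at $z=s\nu L$. By then retrieval has spent $s\nu L^2/2$ of its budget $\log(N/k)$. This gives $\rho=1$.

Past this point, interference is a constant offset in the score, and a bias absorbs it. A head without a bias spreads the label over the whole score, which shrinks its prediction by the factor $(\rho-1)/(\rho+1)$.

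**Retrieval amplifies small imbalances.** The test concepts also interfere with one another. Concept $j$ contributes about $1+\sqrt\nu\,\xi_j$ to the score, with $\xi_j$ standard Gaussian. Retrieval weights scores exponentially at rate $L$. The frequency $q_j$ of concept $j$ among the neighbors therefore has odds proportional to about $\exp(L\sqrt\nu\,\xi_j)$.

**Proposition (informal, see Proposition 7).** $\displaystyle R_{\rm aff}=\frac1s\sum_{j\le s}\Big(\frac{\nu}{q_j+\nu}\Big)^2+o(1).$

For fixed $\rho>1$, the mean of the $q_j$ is of order $L\nu$. For $\beta<1$, their median is smaller by the log-normal factor $L^{\beta+o(1)}$. It reaches $\nu$ at $\beta=1$.

**The data itself is sufficient.** Let $T_i=\langle\Phi(x_i),\Phi(x^\star)\rangle$. Since $m\,\mathbb E[T_i\Phi(x_i)]=\Phi(x^\star)+\frac{s-1}m\mathbf 1$ and $\mathbb ET_i^2\le2s/m$, the predictor $\frac mN\sum_iT_iy_i$ has expected risk at most $s^2/m+4d_1/N$. A learner that retrieves in concept space thus needs only $N\gg d_1$.

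> **Takeaway 3.** Both thresholds are costs of retrieving with superimposed features.

## 6 Conclusion

In this model, width and data trade off through the product $d_2\log(N/k)$, down to a width of order $s(\log d_1/\log\log d_1)^2$. Our results are asymptotic. They concern Gaussian features, independent binary concepts, inner-product retrieval, and heads trained to convergence on at least $d^{C_0}$ neighbors. We do not treat cosine retrieval, early stopping or correlated concepts. It would be interesting to know whether diversity-aware selection removes the width barrier.

# Appendices

## A The idealized neighborhood

**The test concepts.** By symmetry, take $x^\star=(1,\dots,1)$. Let $A=[p_1,\dots,p_s]$ hold its columns of $P$, and set
$$\psi=A\mathbf 1,\qquad u=A^\top\psi,\qquad \nu=\|\psi\|^2/d .$$
Let $\Pi$ project onto $\psi^\perp$. Given $\psi$, we can write $p_j=\psi/s+G_j-\bar G$ with i.i.d. $G_j\sim N(0,I/d)$. Hence $u_j=u_0+\sqrt\nu\,\xi_j$, where the $\xi_j$ are i.i.d. standard Gaussians and $u_0$ does not depend on $j$. With probability tending to one,
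$$\|A^\top A-I\|=o(1),\qquad\nu\sim s/d,\qquad\max_j|u_j-1|=O(\sqrt{\nu\log s})=o(1).$$
Convergence in probability can be checked along subsequences. We may therefore treat $A$ as a deterministic sequence with these properties, and with the properties of $\xi$ used in §B.3. We pass to further subsequences freely.

**One training point.** Average over the remaining columns of $P$, and let $B_j=\mathbf 1\{x_j=1\}$. The $B_j$ are i.i.d. Bernoulli$(1/m)$. We have $\Psi=\sum_jX_j$, where $X_j=p_j$ if $B_j=1$, and otherwise $X_j$ is a fresh $N(0,I/d)$ vector. Put $T=\sum_jB_j$ and $U=\langle\Psi,\psi\rangle$. Then
$$U\mid B\sim N\big(u\cdot B,(s-T)\nu\big),\qquad \Pi\Psi=\Pi AB+\sqrt{(s-T)/d}\;G, \tag{1}$$
where $G$ is standard Gaussian on $\psi^\perp$ and independent of $(B,U)$. For fixed $\epsilon>0$,
$$\Pr(T\ge\epsilon s)\le2^sm^{-\epsilon s},\qquad\Pr(\|\Psi\|>4\sqrt s)\le e^{-d/2},\qquad \Pr(U\ge s/2)\le e^{-\Omega(sL)}. \tag{2}$$
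By (A), all three remain $e^{-\Omega(sL)}$ after multiplication by any fixed power of $N$.

The only atom of $U$ is at $\|\psi\|^2$. So there is a $\theta<s/2$ with $\Pr(U\ge\theta)=\pi:=k/N$, where $\theta=-\infty$ if $k=N$. Let $\mu$ be the law conditioned on $U\ge\theta$.

For the three methods, let $Z$ be $\Psi$, $(1,\Psi)$ or $1$, and let $z^\star$ be its value at the test point. Define
$$h=z^{\star\top}(\mathbb E_\mu ZZ^\top)^{-1}Z,\qquad \hat\phi=\mathbb E_\mu[hB]\in\mathbb R^s .$$
Among all functions satisfying $\mathbb E_\mu[hZ]=z^\star$, this $h$ has the least $L^2(\mu)$ norm. Call the neighborhood *uninformative* if $\mathbb E_\mu T\le m^{-c}$ for some fixed $c>0$.

**Lemma 5 (Reduction).** *Assume (A), and let $\delta=k^{-1/2}+m^{-1/3}$.*

*(a) The number of training scores at least $\theta$ is $k(1+O_P(\delta))$. For any vector-valued $F(x,\Psi)$ with $\|F\|\le1$, the average of $F$ over the neighbors is $\mathbb E_\mu F+O_P(\delta)$.*

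*(b) $R=\frac1s\|\hat\phi-\mathbf 1\|^2+o_P(1)$.*

*(c) $R_{\rm avg}\to1$. If the neighborhood is uninformative, then also $R_{\rm lin},R_{\rm aff}\to1$.*

**Tilting.** Now suppose that the features are narrow, so $s\nu\gg\log d$, and that $N/k\ge\sqrt m$. Since $\Pr(T=0)\to1$ and $\pi\to0$, we have $\theta/\sqrt{s\nu}\to\infty$. Choose $\lambda>0$ so that the law $dQ\propto e^{\lambda U}d\Pr$ has $\mathbb E_QU=\theta$.

Under $Q$, the pairs $(B_j,X_j)$ are independent. Given $B_j=0$, we have $X_j\sim N(\lambda\psi/d,I/d)$. The probabilities $q_j=Q(B_j=1)$ have odds
$$r_j=\frac{q_j}{1-q_j}=\frac{e^{\lambda u_j-\lambda^2\nu/2}}{m-1}=r_0e^{b\xi_j},\qquad b=\lambda\sqrt\nu .$$
Set
$$\tau=\tfrac1s\textstyle\sum_jq_j,\qquad \eta=\lambda s/d,\qquad V=U-\theta,\qquad W^2=\mathbb E_QV^2 .$$
Chernoff's bound gives
$$\mathcal I:=\mathrm{KL}(Q\,\|\Pr)=\sum_j\Big[\mathrm{kl}(q_j,1/m)+(1-q_j)\frac{\lambda^2\nu}2\Big]\le\log\frac1\pi=o(sL).$$
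As $\mathrm{kl}(q,1/m)\ge qL-\log2$, this forces $\tau\to0$ and $\lambda^2\nu=o(L)$. Hence $\eta\to0$. Some $r_j$ is at most $1$, so
$$\lambda\le(1+o(1))L,\qquad\log r_j=\lambda-L+o(L)\ \text{ uniformly in }j,\qquad \theta\sim s(\tau+\eta). \tag{3}$$

Also $s\nu/2\le W^2\le s$ and $\lambda W\to\infty$. The last claim is clear if $\lambda\ge1$. If $\lambda<1$, then (3) gives $\theta\sim\lambda s\nu$, and we use $\theta/\sqrt{s\nu}\to\infty$.

**Lemma 6 (Local limit).** *In this setting,*
$$\pi\asymp\frac{e^{-\mathcal I}}{\lambda W},\qquad\mathbb E_\mu V\sim\frac1\lambda,\qquad\mathrm{Var}_\mu V\sim\frac1{\lambda^2}.$$
*Fix $C$. Let $Y$ be an affine function of $(B,\Psi)$ with coefficients bounded by $d^C$, such that $\mathbb E_QY=\mathbb E_QYV=0$ and $\mathbb E_QY^2\le1$. Uniformly over such $Y$,*
$$\mathbb E_\mu Y=O(1/W),\qquad\mathbb E_\mu Y^2=\mathbb E_QY^2+O(1/W),\qquad\mathrm{Cov}_\mu(Y,V)=O\big((\lambda W)^{-2}\big).$$

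Both lemmas are proved in §B.5. If we drop the condition $\mathbb E_QYV=0$, then subtracting from $Y$ its $Q$-projection onto $V$ still gives
$$\mathbb E_\mu Y^2=O(1). \tag{4}$$

## B Proofs

### B.1 Proof of Proposition 1

**Step 1: A dichotomy.** We claim that with narrow features, along subsequences, one of two cases holds. Either the neighborhood is uninformative and $\lim\rho<1$, or
$$\lambda\sim L,\qquad\eta\sim L\nu,\qquad b^2\sim sL^2/d,\qquad\rho\sim1+\frac{2\tau}{L\nu}. \tag{5}$$

If $N/k<\sqrt m$, then $\mathbb E_\mu T\le s/(m\pi)\le m^{-1/3}$ and $\rho\to0$. Otherwise, use the identity
$$\mathrm{kl}(q_j,1/m)=q_j\log\big((m-1)r_j\big)-\log(1+r_j)+\log\tfrac m{m-1}.$$
By (3), $\log(1+r_j)\le2q_j(1+\log_+r_j)=q_j\,o(L)$. Hence
$$\mathcal I=(1+o(1))\,\lambda^2s\nu/2+s\tau(\lambda+o(L))+o(1).$$
Lemma 6 gives $\log(N/k)=\mathcal I+O(\log d)$.

If $\lambda/L\to1$, dividing by $L^2s\nu/2$ yields (5). If $\lambda/L$ has a limit below $1$, then (3) gives $\tau\le m^{-c}$, so $\rho\to\lim(\lambda/L)^2<1$. In that case $\mathbb E_\mu T\le m^{-c/2}$, because $d\mu/dQ=O(\lambda W)$.

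**Step 2: Part (a).** If $N<2k$, then with probability $1-O(Ns/m)\to1$ no training point shares a concept with $x^\star$. Otherwise apply Step 1 with $2k$ in place of $k$, which leaves the limit of $\rho$ unchanged. By Lemma 5(a), the points above the new threshold include the top $k$ with probability tending to one. The expected number of these points with $T\ge1$ is at most $2km^{-c}\to0$.

When no neighbor shares a concept with $x^\star$, the target is independent of the neighbors' labels. It has variance $s$, so the risk is at least $1$.

**Step 3: Part (b).** By (5), $s\tau\sim\frac{\rho-1}2Ls\nu\to\infty$. Applying (4) to $(T-s\tau)/\sqrt{s\tau}$ gives $\mathbb E_\mu T\sim s\tau$. Also $\mathbb E_\mu U\sim s(\tau+\eta)\sim\frac{\rho+1}2Ls\nu$. Lemma 5(a) and (2) transfer both statements to the neighbors. ∎

### B.2 The fitted head

Define
$$D_j=q_j(1-q_j),\qquad g_j=\frac{q_j}{q_j+\nu},\qquad\Gamma=\frac{\nu}{s(\tau+\eta)^2}\sum_j\frac{q_j^2}{D_j+\nu}.$$
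Dropping either term of the denominator $D_j+\nu$ gives
$$\Gamma\le\frac{\tau}{(\tau+\eta)^2}\le\frac1\eta,\qquad \Gamma\le\frac{\nu}{\eta^2}\cdot\frac1s\sum_jr_j. \tag{6}$$

**Proposition 7.** *Let the features be narrow and let (5) hold. Errors below are in Euclidean norm.*

*(i) For the affine head, $\hat\phi=g+o(\sqrt s)$.*

*(ii) For the linear head, if $\Gamma\to0$, then $\hat\phi=\frac{\tau}{\tau+\eta}\,g+o(\sqrt s)$.*

*(iii) For the linear head, let $d^{-C}\le\epsilon\le1$ and $\mathcal J=\{j:q_j\le\epsilon\nu\}$. Then $\|\hat\phi_{\mathcal J}\|^2=O(s\epsilon(1+\Gamma))$.*

*Proof.* **Step 1: Regression under $Q$.** Put $\tilde A=A(I-\eta\mathbf 1\mathbf 1^\top/s)$. Then $\tilde A\mathbf 1=(1-\eta)\psi$ and $\tilde A^\top\tilde A=I+o(1)$.

Under $Q$, the vector $\Psi$ equals $\tilde AB+\eta\psi$ plus a noise that is centered given $B$. The noise has covariance $\nu'I$, where $\nu'=s(1-\tau)/d\sim\nu$. With $D=\mathrm{diag}(D_j)$, the mean and covariance of $\Psi$ are
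$$\bar\Psi=\tilde Aq+\eta\psi,\qquad\Sigma=\tilde AD\tilde A^\top+\nu'I .$$

Let $K=D\tilde A^\top\Sigma^{-1}$, and let $\Delta=B-q-K(\Psi-\bar\Psi)$ be the residual of the best affine predictor of $B$. Comparison with the predictor given by the pseudoinverse of $\tilde A$ shows that
$$\mathrm{Cov}_Q\Delta\preceq M:=\nu'(\tilde A^\top\tilde A)^{-1}=\nu(I+o(1)).$$
Set $H=K\tilde A=D(D+M)^{-1}$. By the resolvent identity,
$$I-H=M(D+M)^{-1}=\nu(D+\nu I)^{-1}+o(1)$$
in operator norm. Since $|D_j/(D_j+\nu)-g_j|\le q_j$, we get $H\mathbf 1=g+o(\sqrt s)$. Moreover,
$$\|(I-H)q\|^2\lesssim\nu\,q^\top(D+M)^{-1}q\lesssim s\Gamma(\tau+\eta)^2\le s\tau. \tag{7}$$

Write $\kappa=\mathbb E_\mu h$. Both heads satisfy $\mathbb E_\mu[h\Psi]=\psi$, so
$$\hat\phi=\kappa(I-H)q+\frac{1-\kappa\eta}{1-\eta}H\mathbf 1+\mathbb E_\mu[h\Delta]. \tag{8}$$

**Step 2: The residual under $\mu$.** Complete $1$ and $V/W$ to a $Q$-orthonormal basis $(1,Y,V/W)$ of the affine functions of $\Psi$. Let $\hat V$ be $V$ standardized under $\mu$, and put $\zeta=1/(\lambda W^2)$. Lemma 6 and polarization give the following bounds in operator norm:

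- The $\mu$-Gram matrix of $(1,Y)$ is $I+O(1/W)$, and its cross block with $\hat V$ is $O(\zeta)$.
- The $\mu$-cross moments of $\Delta/\sqrt\nu$ are $O(1/W)$ with $(1,Y)$ and $O(\zeta)$ with $\hat V$.

Let $z_1=\mathbb E_\mu[h\,(1,Y)]$ and $z_2=\mathbb E_\mu[h\hat V]$. Inverting the Gram matrix shows that the coefficients of $h$ are $O(\|z_1\|+\zeta|z_2|)$ on $(1,Y)$ and $O(|z_2|+\zeta\|z_1\|)$ on $\hat V$. Therefore
$$\mathbb E_\mu h^2\asymp\|z_1\|^2+z_2^2,\qquad\|\mathbb E_\mu[h\Delta]\|\lesssim\sqrt\nu\,\big(\|z_1\|/W+\zeta|z_2|\big). \tag{9}$$

We have $\|\mathbb E_\mu[hY]\|\le\|\Sigma^{-1/2}(\psi-\kappa\bar\Psi)\|$ and $\tilde A^\top\Sigma^{-1}\tilde A=(D+M)^{-1}$. Thus
$$\|z_1\|\lesssim|\kappa|+\sqrt d\,\big(|1-\kappa\eta|+|\kappa|(\tau+\eta)\sqrt\Gamma\big),\qquad z_2=\frac{\|\psi\|^2-\kappa\,\mathbb E_\mu U}{\sqrt{\mathrm{Var}_\mu V}}. \tag{10}$$
These estimates hold for any affine $h$ with $\mathbb E_\mu[h\Psi]=\psi$. There is exactly one such function for each mean $\kappa$.

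**Step 3: The affine head.** Here $\kappa=1$, so $\|z_1\|=O(\sqrt d)$ and $|z_2|=O(s\lambda)$. As $W^2\gtrsim s\nu$, (9) gives $\|\mathbb E_\mu[h\Delta]\|=O(\sqrt s/W)=o(\sqrt s)$. Now (7) and (8) prove (i).

**Step 4: The linear head.** Compare $h$ with the affine function whose mean is
$$\kappa_0=\frac{\|\psi\|^2}{\mathbb E_\mu U}\sim\frac1{\tau+\eta}.$$
That function has $z_2=0$, and $\kappa_0^2\lesssim\eta^{-2}=o(d)$. By the minimality of $h$, together with (9) and (10),
$$\mathbb E_\mu h^2\asymp\|z_1\|^2+z_2^2\lesssim d(1+\Gamma).$$
Since $|z_2|\asymp s\lambda\,|1-\kappa/\kappa_0|$ and $d\ll s^2$, it follows that $\kappa/\kappa_0=1+o(\sqrt{1+\Gamma})$.

If $\Gamma\to0$, the first and last terms of (8) are $o(\sqrt s)$ by (7) and (9). Also $1-\kappa\eta=\tau/(\tau+\eta)+o(1)$. This proves (ii).

For (iii), let $v$ be a unit vector supported on $\mathcal J$. By (4), $\mathbb E_\mu\langle v,B-q\rangle^2\lesssim\epsilon\nu$. Cauchy–Schwarz gives
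$$\|\hat\phi_{\mathcal J}-\kappa q_{\mathcal J}\|^2\lesssim d(1+\Gamma)\epsilon\nu\asymp s\epsilon(1+\Gamma).$$
Finally, $\|\kappa q_{\mathcal J}\|^2\lesssim(1+\Gamma)s\epsilon^2\nu^2/\eta^2$, which is smaller. ∎

### B.3 Proofs of Theorems 2 and 3

Write $\ell=\log L$. "Most $j$" means all but $o(s)$ indices. Lemma 5(b) and Proposition 7 give two criteria under (5).

- **Success.** If $r_j/\nu\to\infty$ for most $j$, then $R_{\rm aff}\to0$. If also $\Gamma\to0$, then $R_{\rm lin}=\eta^2/(\tau+\eta)^2+o(1)$.
- **Failure.** If $q_j\le\epsilon\nu$ for most $j$, where $\epsilon\ge d^{-C}$ and $\epsilon(1+\Gamma)\to0$, then $R_{\rm aff}\to1$ and $R_{\rm lin}\ge1-o(1)$.

*Proof of Theorem 2.* If $\rho<1$, the neighborhood is uninformative and Lemma 5(c) applies. Let $\rho>1$. By (5),
$$b^2=(2\beta+o(1))\ell,\qquad\tau\asymp L\nu\le L^{-1+o(1)},\qquad\frac\eta{\tau+\eta}\to\frac2{1+\rho}.$$

**Step 1: Locating $r_0$.** Narrowness and (A) imply $s\gg L$. For fixed $\beta'\ge0$, Chebyshev's and Markov's inequalities give the following with probability tending to one:

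1. If $\beta'<1$, a fraction $L^{-\beta'+o(1)}$ of the $\xi_j$ exceed $\sqrt{2\beta'\ell}$.
2. $\frac1s\sum_j\exp(\sqrt{2\beta'\ell}\,\xi_j)\le L^{\beta'+o(1)}$.
3. Most $j$ have $|\xi_j|\le\ell^{1/4}$, and hence $r_j=r_0L^{o(1)}$.

By the first fact, $\tau\ge L^{-\beta'-o(1)}\min\{1,r_0L^{2\sqrt{\beta\beta'}}\}$. The minimum cannot equal $1$, since $\tau\le L^{-1+o(1)}$. Therefore
$$r_0\le\nu L^{1+\beta'-2\sqrt{\beta\beta'}+o(1)}\qquad(0\le\beta'<1). \tag{11}$$
For $0\le b\le b'$ we have $e^{b\xi}\le1+e^{b'\xi}$. The second fact, with $\beta'\downarrow\beta$, thus gives $\tau\le\frac1s\sum_jr_j\le r_0L^{\beta+o(1)}$. Together with (6),
$$r_0\ge\nu L^{1-\beta-o(1)},\qquad\Gamma\le(r_0/\nu)L^{\beta-2+o(1)}. \tag{12}$$

**Step 2: The case $\beta<1$.** Take $\beta'=\beta$ in (11). Then $r_0=\nu L^{1-\beta+o(1)}$ and $\Gamma\le L^{-1+o(1)}$. The success criterion proves (a).

**Step 3: The case $\beta>1$.** Letting $\beta'\uparrow1$ in (11) gives $r_0\le\nu L^{2-2\sqrt\beta+o(1)}$. So most $j$ have $q_j\le\epsilon\nu$, where $\epsilon=L^{2-2\sqrt\beta+c}\to0$ for a small fixed $c>0$.

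If $\beta<4$, then (12) gives $\Gamma\le L^{\beta-2\sqrt\beta+o(1)}\to0$. If $\beta\ge4$, then $\Gamma\le1/\eta\le L$ and $\epsilon\le L^{-2+c}$. In both cases the failure criterion applies. ∎

*Proof of Theorem 3.* **Step 1: Below the barrier.** By the dichotomy and Lemma 5(c), we may assume (5). Then $b\ge c\ell$ for a fixed $c>0$. Consequently $\nu\ge L^{-2}$ and $\Gamma\le1/\eta\le L$.

Fix $z\ge4/c$. A positive fraction of the $\xi_j$ exceed $2z$, and $\tau\to0$, so eventually $r_0e^{2bz}\le1$. Every $j$ with $\xi_j\le z$ then has $q_j\le e^{-bz}\le L^{-4}$. As $z$ is arbitrarily large, most $j$ have $q_j\le L^{-2}\nu$. The failure criterion applies with $\epsilon=L^{-2}$.

**Step 2: Above the barrier.** Now $b=O(L\sqrt{s/d})=o(\ell)$ and $\log(1/\nu)\ge\ell$. So there is a deterministic $\delta'\to0$, independent of $N$ and $k$, such that with probability tending to one all but $\delta's$ indices satisfy
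$$\nu^{1/4}\le r_j/r_0\le\nu^{-1/4}.$$
Choose $\epsilon\to0$ with $\epsilon\gg\delta'+(s/d)^{1/4}+sL/d$. Take $k=\lceil d^{C_0}\rceil$ and $\log(N/k)\sim\epsilon sL$. Then (A) holds and $\rho\to\infty$, so (5) gives $\tau\sim\epsilon$.

If $r_0\le\sqrt\nu$, we would have $\tau\le\delta'+\nu^{1/4}$, a contradiction. Hence $r_j\ge\nu^{3/4}$ for most $j$, and the success criterion applies. ∎

### B.4 Proof of Theorem 4

**Step 1: The neighborhood.** Here $s\nu\sim1/(\gamma L)$. Since $s\gg L\log L$, we also have $\max_j|u_j-1|=o(1/L)$. For each fixed integer $t\ge0$, locally uniformly in $z$, (1) gives
$$\Pr(T=t,\ U\ge z)=m^{-t-\gamma(z-t)_+^2/2+o(1)},\qquad\Pr(T\ge t)\le m^{-t+o(1)}.$$
The quantity $\min_t\{t+\gamma(z-t)_+^2/2\}$ is below $\alpha$ for $z<\theta_*$ and above $\alpha$ for $z>\theta_*$. At $z=\theta_*$, only $t_*$ attains the minimum. Hence $\theta\to\theta_*$ and $\mu(T\ne t_*)\le m^{-c}$.

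If $t_*=0$, Lemma 5(c) gives the claimed limit, so let $t_*\ge1$. Given $B$ with $T=t_*$, the variable $U$ has mean $t_*+o(1/L)$, and its hazard rate near $\theta$ is of order $L$. So the probabilities $\Pr(U\ge\theta\mid B)$ agree up to a factor $1+o(1)$, and the overshoot $U-\theta$ has second moment $O(L^{-2})$. It follows that, uniformly in $j$,
$$\mathbb E_\mu[B_jU]\sim\frac{t_*\theta_*}s,\qquad\mathbb E_\mu U^2\to\theta_*^2,\qquad\mathbb E_\mu\Big(u\cdot B-\frac{t_*}\theta U\Big)^2=O(L^{-2}). \tag{13}$$

**Step 2: Comparison with regression on the score.** Let $h_0=\|\psi\|^2U/\mathbb E_\mu U^2$ and $\phi_0=\mathbb E_\mu[h_0B]$. By (13), $\phi_0=(t_*/\theta_*)\mathbf 1+o(\sqrt s)$. Since $\Pi A\mathbf 1=0$, we get $\|\Pi A\phi_0\|=o(\sqrt s)$.

Write $h-h_0=\langle v,\Psi\rangle$. This function is orthogonal to $U$ under $\mu$. Put $\nu''=\mathbb E_\mu(s-T)/d\sim s/d$. By (1), $\mathbb E_\mu[h_0\Psi]=\psi+\Pi A\phi_0$, and therefore
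$$\nu''\|\Pi v\|^2\le\mathbb E_\mu(h-h_0)^2=-\langle\Pi v,\Pi A\phi_0\rangle .$$
Hence $\nu''\|\Pi v\|=o(\sqrt s)$ and $\mathbb E_\mu(h-h_0)^2=o(d)$.

By (1) again, the equation $\Pi\,\mathbb E_\mu[h\Psi]=0$ reads $\Pi A\hat\phi=-\nu''\Pi v$. So $\|\Pi A(\hat\phi-\phi_0)\|=o(\sqrt s)$. In the remaining direction, (13) gives
$$\langle\psi,A(\hat\phi-\phi_0)\rangle=\mathbb E_\mu\Big[(h-h_0)\Big(u\cdot B-\frac{t_*}\theta U\Big)\Big]=o(\sqrt d/L)=o(s).$$
Thus $\hat\phi=\phi_0+o(\sqrt s)$, and Lemma 5(b) gives the limit.

**Step 3: The threshold.** The function defining $\theta_*$ is concave in $t$. So $t_*\ge1$ exactly when $\alpha>1$ and $1+\sqrt{2(\alpha-1)/\gamma}>\sqrt{2\alpha/\gamma}$. This is the stated condition. ∎

### B.5 Concentration bounds

We use the two-set form of Gaussian hypercontractivity (Nelson, 1973). If $G,G'$ are jointly Gaussian real variables with correlation $\varrho\in[0,1]$, then for all Borel sets $E,E'$,
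$$\Pr(G\in E,\ G'\in E')\le\big(\Pr(G\in E)\Pr(G'\in E')\big)^{1/(1+\varrho)}. \tag{14}$$

*Proof of Lemma 5.* **Step 1: Averaging over the dictionary.** Let
$$\bar F(P)=\mathbb E_x\big[F(x,\Psi(x))\,\mathbf 1\{U(x)\ge\theta\}\big].$$
Its mean over the non-test columns is $\pi\,\mathbb E_\mu F$. Its variance is the average, over independent inputs $x,x'$, of the covariance of the two integrands.

Let $J=\#\{j:x_j=x_j'\ne1\}$ and $\pi_B=\Pr(U\ge\theta\mid B)$. The covariance vanishes if $J=0$. If $T,T'\le s/2$, the two scores have correlation at most $2J/s$. By (14), the covariance is then at most $2(\pi_B\pi_{B'})^{1/(1+2J/s)}$.

We have $\Pr(J=i\mid B,B')\le(s/(m-1))^i$. Jensen's inequality, the bound $1/(1+z)\ge1-z$, and (2) give
$$\mathbb E\|\bar F-\pi\mathbb E_\mu F\|^2\le2\pi^2\sum_{i\ge1}\Big(\frac{s\,\pi^{-4/s}}{m-1}\Big)^i+4\Pr(T>s/2)\le\pi^2m^{-1+o(1)}.$$
Here we used $\pi^{-1/s}\le N^{1/s}=m^{o(1)}$.

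Given $P$, the training points are independent. So the conditional variance of $\frac1k\sum_{i\le N}F_i\mathbf 1\{U_i\ge\theta\}$ has mean at most $1/k$, and this sum equals $\mathbb E_\mu F+O_P(\delta)$. Taking $F=1$ counts the points above $\theta$. That set and the top $k$ are nested, so they differ in $O_P(\delta k)$ points. This proves (a).

**Step 2: Conditioning of the design.** By (1) and (2),
$$\mathrm{Var}_\mu\langle v,\Psi\rangle\ge\frac s{2d}\|\Pi v\|^2 .$$
Given $B$ with $T\le s/2$, the variable $U$ under $\mu$ is a truncated Gaussian. Its standard deviation before truncation is at least $s/(2\sqrt d)$. The truncation point is at most $\sqrt d$ standard deviations above its mean.

A standard Gaussian truncated to $[z,\infty)$ has density at most $1+z_+$, so its variance is $\gtrsim(1+z_+)^{-2}$. Thus $\mathrm{Var}_\mu U\gtrsim s^2/d^2$. Since $\mathbb E_\mu\|\Psi\|^2=O(s)$, these two variance bounds give $\mathbb E_\mu ZZ^\top\succeq d^{-C}I$ and $\mathbb E_\mu h^2\le d^C$ for an absolute constant $C$.

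**Step 3: The risk.** Let $\hat S$ be the neighbor average of $ZZ^\top$. The prediction is $\sum_ic_iy_i$ with $c_i=z^{\star\top}\hat S^{-1}Z_i/k$, so
$$sR=\Big\|\sum_ic_i\Phi(x_i)-\Phi(x^\star)\Big\|^2+\sigma^2\|c\|^2 .$$
By (2), we may truncate to $\|\Psi\|\le4\sqrt s$. Apply (a) to rescalings of $ZZ^\top$ and $\Phi Z^\top$. With Step 2 and a larger absolute $C$, this gives
$$\sum_ic_i\Phi(x_i)=\mathbb E_\mu[h\Phi]+O_P(d^C\delta),\qquad\|c\|^2=O_P(d^C/k).$$
Both errors contribute $o_P(1)$ to $R$ when $C_0$ is large.

On the test concepts, $\mathbb E_\mu[h\Phi]$ equals $\hat\phi$. Each other coordinate in group $j$ equals $\mathbb E_\mu[h(1-B_j)]/(m-1)$. These coordinates have total squared norm at most $s\,\mathbb E_\mu h^2/(m-1)\to0$. This proves (b).

Finally, $\|\hat\phi\|^2\le\mathbb E_\mu h^2\cdot\mathbb E_\mu T$ by Cauchy–Schwarz. This is $o(1)$ for an uninformative neighborhood. For the neighbor average, $h=1$ and it is $o(s)$ by (2). This proves (c). ∎

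*Proof of Lemma 6.* Unmarked expectations are under $Q$. Call a quantity *negligible* if it is smaller than every power of $1/d$. Write $V=\sum_jV_j$ and $Y=\sum_jY_j$, where $V_j$ and $Y_j$ are centered affine functions of $(B_j,X_j)$. Let their variances be $W_j^2$ and $\varsigma_j^2$.

**Step 1: Low frequencies.** We have
$$V_j=(B_j-q_j)(u_j-\lambda\nu)+(1-B_j)\sqrt\nu\,G_j'$$
with $G_j'$ standard Gaussian. Hence $W_j\le1$ and $\mathbb EV_j^4\lesssim W_j^2$. Given $B_j$, the pair $(Y_j,V_j)$ is Gaussian and $V_j$ has bounded second moment. Conditional Cauchy–Schwarz then gives $\mathbb E[Y_j^2|V_j|]\lesssim\varsigma_j^2$.

Let $\chi_j(\omega)=\mathbb Ee^{i\omega V_j}$ and $\chi=\prod_j\chi_j$. For $|\omega|\le\omega_0$, a small absolute constant, Taylor's theorem gives
$$\chi_j=1-\tfrac12\omega^2W_j^2+O(|\omega|^3W_j^2),\qquad |\chi|\le e^{-\omega^2W^2/4},$$
$$a_j:=\frac{\mathbb E[Y_je^{i\omega V_j}]}{\chi_j}=i\omega\,\mathbb E[Y_jV_j]+O(\omega^2\varsigma_jW_j),\qquad a_j':=\frac{\mathbb E[Y_j^2e^{i\omega V_j}]}{\chi_j}=\varsigma_j^2\big(1+O(|\omega|)\big).$$
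We have $\sum_j\mathbb E[Y_jV_j]=0$ and $\sum_j\varsigma_jW_j\le W$. By independence,
$$\mathbb E[Ye^{i\omega V}]=\chi\sum_ja_j=\chi\cdot O(\omega^2W),$$
$$\mathbb E[Y^2e^{i\omega V}]=\chi\Big[\Big(\sum_ja_j\Big)^2-\sum_ja_j^2+\sum_ja_j'\Big]=\chi\cdot\big[\mathbb EY^2+O(|\omega|+\omega^4W^2)\big].$$

**Step 2: High frequencies.** We have $Q(T>s/2)\le(2e\tau)^{s/2}\le e^{-s}$ and $d\le s^2$. Inserting the indicator of $\{T\le s/2\}$ therefore changes the expectations above negligibly.

Given $B$ in this event, $V$ is Gaussian with variance at least $s\nu/2$. So for $n=0,1,2$ and $|\omega|\ge\omega_0$,
$$\big|\mathbb E[Y^ne^{i\omega V};\,T\le s/2]\big|\le d^{O(1)}\omega^2e^{-\omega^2s\nu/4}.$$
Because $s\nu\gg\log d$, this has a negligible integral, even after multiplication by $|\omega|$.

**Step 3: Inversion.** Let $f_n$ be the density of the signed measure $\mathbb E[Y^n;\,T\le s/2,\ V\in dz]$. Fourier inversion gives, uniformly in $z$,
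$$|f_0'|+|f_1|+|f_2-(\mathbb EY^2)f_0|\lesssim W^{-2},\qquad|f_1'|\lesssim W^{-3}.$$
Since $\chi(\omega/W)\to e^{-\omega^2/2}$, dominated convergence also gives $f_0(0)\asymp1/W$.

Now $\pi e^{\mathcal I}=\mathbb E[e^{-\lambda V};V\ge0]$, and $d\mu/dQ$ is proportional to $e^{-\lambda V}\mathbf 1\{V\ge0\}$. Integrate the bounds above against $e^{-\lambda z}$ on $[0,\infty)$ and use $\lambda W\to\infty$. This gives the claims about $\pi$, the moments of $V$, $\mathbb E_\mu Y$ and $\mathbb E_\mu Y^2$.

For the covariance, write
$$f_1(z)=\frac{f_1(0)}{f_0(0)}f_0(z)+O(z/W^3)\qquad(z\ge0).$$
The first term has a negligible integral against $(z-\mathbb E_\mu V)e^{-\lambda z}$. The second contributes $O(\lambda^{-3}W^{-3})$. Dividing by $\pi e^{\mathcal I}\asymp1/(\lambda W)$ gives $\mathrm{Cov}_\mu(Y,V)=O((\lambda W)^{-2})$. ∎
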